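# Noise extrapolation: minimax rates for nonlinear causal effects with hidden variables under additive interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal effects are hard to estimate when hidden variables influence both exposure and response. Rothenhäusler, Bühlmann and Meinshausen (2019) showed that, in a linear model, two environments that differ by unrecorded additive noise yield all causal coefficients at the parametric rate. We ask how much such environments are worth if the response is only assumed to be bounded, and answer the question for Gaussian interventions. For every finite collection of noise levels and sample sizes, we bound the minimax risk from both sides by one explicit product. Under the best design, the mean squared error for average causal effects is $n^{-(2/\pi)\arcsin\rho+o(1)}$ in every fixed dimension, where $\rho$ is the smallest eigenvalue of the normalized Gram-shift matrix. Neither adaptive designs nor bounded mean shifts improve this exponent. With a number of environments proportional to $\log n$, the exact exponent is a ratio of elliptic integrals. An $\alpha$-smooth response surface in $p$ dimensions can be estimated at the rate of a randomized experiment as soon as $\rho>\sin\{\pi\alpha/(2\alpha+p)\}$, and this threshold is sharp.

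## 1 Introduction

Data often come from several environments in which the exposures were perturbed without anyone recording the individual perturbations. If only the variance changes, the usual instrumental variable estimators fail. In linear models, the change in variance can itself be used (Rigobon, 2003; Lewbel, 2012). The *causal Dantzig* of Rothenhäusler et al. (2019) estimates any number of causal coefficients from two environments by inverting the difference of their Gram matrices.

Linearity settles two questions that are open without it.

(i) *How many environments are needed?* For the causal Dantzig two are enough, and further ones can be pooled.

(ii) *How strong must the interventions be?* For the causal Dantzig, the size of an invertible Gram shift affects only the constant in the risk.

We answer both questions for arbitrary bounded responses under arbitrary confounding. The price is a more specific model for the interventions, which we take to be Gaussian and independent of the unit. The number of environments and the Gram shift then determine the *exponent* of the minimax rate.

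### 1.1 Setting and notation

We use potential outcomes, as in Section 3.7 of Rothenhäusler et al. (2019), but drop their assumption (A4) of linear and homogeneous effects. A unit has a natural exposure $U\in\mathbb R^p$ and a jointly measurable response function $x\mapsto Y(x)\in[-1,1]$. The dependence between $U$ and $Y(\cdot)$ is unrestricted. In each environment $e\in\mathcal E$ we observe $n_e$ independent copies of
$$X^e=U+\delta^e,\qquad Y^e=Y(X^e).$$
Different environments contain independent units. Neither $U$ nor $\delta^e$ is observed.

**Assumption 1.** The intervention $\delta^e\sim\mathcal N(0,\tau_e\mathrm{Id})$ is independent of $(U,Y(\cdot))$. The noise levels $\tau_e\in(0,T]$ are distinct and known.

Any other common covariance shape can be reduced to this one by a linear change of coordinates. Section 3.4 allows general Gaussian interventions, and Section 5 allows unknown levels.

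Fix a positive definite matrix $\Sigma$ with largest eigenvalue $v$. The model $\mathcal P$ consists of all laws of $(U,Y(\cdot))$ with $\mathbb E\,e^{\xi^tU}\le e^{\xi^t\Sigma\xi/2}$ for all $\xi\in\mathbb R^p$. The *intervention strength* is
$$\rho=\frac{T}{v+T}.$$
For $U\sim\mathcal N(0,\Sigma)$, this is the smallest eigenvalue of $(\Sigma+\mathbf G)^{-1}\mathbf G$, where $\mathbf G=T\,\mathrm{Id}$ is the Gram shift between the strongest intervention and observational data. It is the share of exposure variance due to the intervention, in the direction where that share is smallest.

The response surface is $\mu(x)=\mathbb E\,Y(x)$. Until Section 4 the target is
$$\theta=\int w(x)\mu(x)\,dx,$$
where $w$ is bounded, has bounded support and is not almost everywhere zero. Examples are the value of a randomized policy, the difference between two such values, and a smoothly weighted average derivative. We write
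$$\mathcal R(\mathcal E)=\inf_{\hat\theta}\sup_{\mathcal P}\mathbb E(\hat\theta-\theta)^2.$$
Positive constants $c,C$ may depend on $w,\Sigma,T$ and other fixed parameters, but never on the design or the sample sizes.

### 1.2 Relation to other work

Later work on additive interventions, such as Shen et al. (2023) and Wang et al. (2024), keeps a linear equation for the response. Kolesár and Plagborg-Møller (2025) show that linear estimators based on heteroscedasticity generally lose their causal meaning under nonlinearity. Control function methods (Imbens and Newey, 2009) allow general responses. They require a first stage from which the disturbance can be recovered, and this is not available here. The closest statistical idea is due to Eckles et al. (2020), who treat unrecorded noise of a known distribution as randomization in regression discontinuity designs and balance a latent variable by weighting. Extrapolation in a noise level goes back at least to Cook and Stefanski (1994). We know of no earlier minimax rate for the present model.

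Several analytic ingredients are known. Brown and Grabovsky (2024) obtained the arcsine exponent for the deterministic extrapolation of completely monotone functions from an interval. Recovery of bounded analytic functions through Blaschke products is classical (Osipenko, 1976). So are weighted Fekete points, equilibrium measures and Zolotarev's elliptic nodes (Akhiezer, 1990; Saff and Totik, 1997). Donoho and Liu (1991) and Polyanskiy and Wu (2019) connect extremal problems to minimax estimation of linear functionals. Our contribution is the statistical theory in Theorems 1–4.

### 1.3 Overview

Section 2 expresses inner products between exposure and response as a Laplace transform. Section 3 introduces the estimator, bounds the risk for arbitrary environments, and then finds the best design. Section 4 treats smooth response surfaces and Section 5 unknown noise levels. All proofs are in the Appendix.

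## 2 Inner products under additive interventions

Suppose for a moment that $Y(x)=A+x^t\beta$, where $(A,\beta)$ is square integrable and may depend on $U$. Then
$$\mathbb E[X^eY^e]-\mathbb E[X^fY^f]=(\tau_e-\tau_f)\,\mathbb E\beta,$$
so the causal Dantzig estimates the mean slope. For general responses we use the inner products
$$\hat Z^e=\frac{(2\pi\tau_e)^{p/2}}{n_e}\sum_{i=1}^{n_e}w(X_i^e)Y_i^e.$$
Let $D_x=\|x-U\|_2^2/2$.

**Proposition 1.** *Under Assumption 1, for every law in $\mathcal P$,*
$$\mathbb E\hat Z^e=\int w(x)\,\mathbb E\big[Y(x)e^{-D_x/\tau_e}\big]dx,\qquad \operatorname{Var}\hat Z^e\le\frac{(2\pi T)^{p/2}\|w\|_2^2}{n_e}.\tag{1}$$
*For $0<a<1/v$,*
$$\mathbb E\,e^{aD_x}\le(1-av)^{-p/2}\exp\Big\{\frac{a\|x\|_2^2}{2(1-av)}\Big\}.\tag{2}$$

Each environment thus gives a noisy value of one Laplace transform at the point $1/\tau_e\ge1/T$. The target is its value at zero, which corresponds to infinitely strong noise. This extrapolation problem is one-dimensional for every $p$.

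## 3 Noise extrapolation without smoothness

### 3.1 The estimator

Fix a tuning constant $0<a<1/v$. For $S\subseteq\mathcal E$ define
$$\rho_e=\frac{a\tau_e}{1+a\tau_e},\qquad d(x,y)=\frac{|x-y|}{x+y},\qquad B_S(x)=\prod_{e\in S}d(x,\rho_e).$$
We have $\rho_e\le r:=aT/(1+aT)$, and $r\uparrow\rho$ as $a\uparrow1/v$. For $e\in S$ and an integer $L\ge0$, put
$$c_{e,L}=B_S(1)\,\frac{4\rho_e}{1-\rho_e^2}\Big(\frac{2\rho_e}{1+\rho_e}\Big)^L\prod_{f\in S\setminus e}\frac{\rho_e+\rho_f}{\rho_e-\rho_f}.\tag{3}$$
Only $L=0$ is needed before Section 4.

**Lemma 1.** *The function $R_L(z)=1-\sum_{e\in S}c_{e,L}e^{-z/\tau_e}$ satisfies*
$$|R_L^{(j)}(z)|\le2^La^jB_S(1)\,e^{az}\qquad\text{for } z\ge0,\ 0\le j\le L.$$

Every additional environment multiplies this bound by $(1-\rho_e)/(1+\rho_e)$. However, nearby levels make the weights large. The next definition balances the two effects.

**Definition 1.** A set $S\subseteq\mathcal E$ is *stable* if $n_eB_{S\setminus e}(\rho_e)^2\ge1$ for all $e\in S$. It is *saturated* if, in addition, $n_eB_S(\rho_e)^2\le1$ for all $e\notin S$. The *noise extrapolation estimator* is
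$$\hat\theta_S=\sum_{e\in S}c_{e,0}\hat Z^e.$$

Saturated sets exist. Adding or removing an environment that violates its condition strictly increases
$$\prod_{e\in S}n_e\prod_{\{e,f\}\subseteq S}d(\rho_e,\rho_f)^2,$$
where the second product runs over pairs of distinct environments. Repeating this step therefore ends at a saturated set.

### 3.2 Finite-sample bound

The first theorem applies whether or not the analyst chose the environments.

**Theorem 1.** *Let $0<a<1/v$ and $q>1/(av)$. For every finite nonempty $\mathcal E$ satisfying Assumption 1, all sample sizes and every saturated $S$,*
$$\frac{c}{|\mathcal E|}B_S(1)^{2q}\;\le\;\mathcal R(\mathcal E)\;\le\;\sup_{\mathcal P}\mathbb E(\hat\theta_S-\theta)^2\;\le\;C(1+|S|)B_S(1)^2.$$
*The upper bound holds for every stable $S$. The lower bound holds even if $U\sim\mathcal N(0,\Sigma)$, the response is binary, and an arbitrarily large observational sample is added.*

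The power $q$ can be taken arbitrarily close to one. Up to this power and factors of $|\mathcal E|$, the minimax risk is
$$\prod_{e\in S}\Big(\frac{1-\rho_e}{1+\rho_e}\Big)^2.$$
To this accuracy, environments outside a saturated set can be discarded. The theorem also shows that no fixed number of environments permits uniformly consistent estimation.

### 3.3 The number of environments

Let $\mathcal R(n,K)$ be the infimum of $\mathcal R(\mathcal E)$ over designs with $|\mathcal E|\le K$ and $\sum_en_e\le n$. For $0<k<1$ define
$$I(x,k)=\int_0^x\frac{ds}{\sqrt{(1-s^2)(1-k^2s^2)}},\qquad \omega(x,k)=\frac{I(x,k)}{I(1,k)},\qquad \kappa(k)=\frac{I(1,\sqrt{1-k^2})}{2\pi I(1,k)}.$$
The function $\kappa$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$.

**Theorem 2.** *If $K_n/\log n\to\kappa(k)$, then*
$$\mathcal R(n,K_n)=n^{-\omega(\rho,k)+o(1)}.$$
*If $K_n=o(\log n)$, then $\mathcal R(n,K_n)=n^{-o(1)}$.*

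The exponent is approached by equal sample sizes, with the $\rho_e$ at quantiles of the measure
$$\nu(dy)=\frac{r\,dy}{\pi I(1,k)\sqrt{(y^2-k^2r^2)(r^2-y^2)}},\qquad kr<y<r.\tag{4}$$
This measure has total mass $2\kappa(k)$.

**Lemma 2.** *Let $\ell>0$, $N=\lceil2\kappa(k)\ell\rceil$ and $S=\{1,\dots,N\}$. Choose the levels so that $\rho_j\in[kr,r]$ and $\ell\,\nu([\rho_j,r])=j-1$. Then*
$$B_S(1)\le e^{-\ell\omega(r,k)}\qquad\text{and}\qquad B_{S\setminus j}(\rho_j)\ge e^{-\ell}\quad\text{for all }j\in S.$$

### 3.4 Arbitrarily many environments

We now give the experimenter more freedom. Unit $i=1,\dots,n$ receives an unrecorded intervention
$$\delta_i\sim\mathcal N(\xi_i,\mathbf G_i),\qquad \|\xi_i\|_2\le M,\qquad 0\preceq\mathbf G_i\preceq T\,\mathrm{Id},\tag{5}$$
where $M$ is fixed. The known parameters $(\xi_i,\mathbf G_i)$ may depend on all earlier observations. Given the past, $\delta_i$ is independent of the unit. This includes interventions on subsets of the variables and classical instruments that shift the mean by a bounded amount. Let $\mathcal R^*(n)$ be the minimax risk over all such designs and all estimators.

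**Theorem 3.** *For every $p$ and $M$,*
$$\mathcal R^*(n)=n^{-\frac2\pi\arcsin\rho+o(1)}.$$
*The same formula holds for $\mathcal R(n,K_n)$ whenever $K_n/\log n\to\infty$.*

Suppose, for example, that the strongest intervention doubles the variance of each coordinate of a standard Gaussian exposure. Then $\rho=1/2$, and the best exponent is $1/3$ in every dimension. With only $(2\pi)^{-1}\log n$ environments, Theorem 2 gives the exponent $\omega(1/2,2^{-1/2})\approx0.29$.

### 3.5 Comparison with instrumental variables

A recorded intervention is a $p$-dimensional instrument, and it reveals $U$. Only the familiar problem of limited overlap remains (Khan and Tamer, 2010).

**Proposition 2.** *If the $\delta_i$ in (5) are observed, the minimax risk is $n^{-\min(1,2\rho)+o(1)}$.*

For weak interventions, failing to record them divides the exponent by approximately $\pi$. Recorded interventions reach the parametric exponent at $\rho=1/2$. Unrecorded ones do not reach it for any $\rho<1$.

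## 4 Noise extrapolation with smoothness

We turn to $\mu(x_0)$ at a fixed point $x_0$. For $\alpha>0$, let $\|\cdot\|_\alpha$ be the Hölder norm of order $\alpha$ on the unit ball around $x_0$, with derivatives up to order $\lceil\alpha\rceil-1$. Let $\mathcal P_\alpha\subset\mathcal P$ contain the laws for which $m(x,u)=\mathbb E[Y(x)\mid U=u]$ has a version with $\|m(\cdot,u)\|_\alpha\le1$ for all $u$. No regularity in $u$ is required. Let $\mathcal R^*_\alpha(n)$ be the minimax mean squared error for $\mu(x_0)$ over $\mathcal P_\alpha$, with designs as in (5).

**Theorem 4.** *If $\rho>\sin\{\pi\alpha/(2\alpha+p)\}$, then*
$$\mathcal R^*_\alpha(n)\asymp n^{-2\alpha/(2\alpha+p)}.$$
*Otherwise $\mathcal R^*_\alpha(n)=n^{-(2/\pi)\arcsin\rho+o(1)}$. The upper bounds need only designs satisfying Assumption 1.*

The first rate is that of ordinary nonparametric regression (Stone, 1980), with no logarithmic loss. Above the threshold, arbitrary hidden confounding therefore costs only a constant factor. Below it, the cost is a power of $n$. For a Lipschitz surface in four dimensions the threshold is $\rho=1/2$.

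The estimator splits $\mu(x_0)$ into dyadic scales. It extrapolates little at fine scales, where smoothness already limits the bias, and far at coarse scales.

## 5 Practical considerations

Suppose that $\delta^e\sim\mathcal N(0,\tau_e\Gamma)$, with $\tau_e$ and $\Gamma$ unknown and normalized by $\det\Gamma=1$. Now $v$ is the largest eigenvalue of $\Gamma^{-1}\Sigma$. The estimator is unchanged by volume-preserving linear changes of coordinates, so it does not involve $\Gamma$. The levels can be estimated by
$$\hat\tau_e=|\det\hat{\mathbf G}^e|^{1/p},$$
where $\hat{\mathbf G}^e$ is the empirical Gram shift between environment $e$ and an observational sample.

**Proposition 3.** *Take the design of Lemma 2 with $\ell\asymp\log n$ and $e^{2\ell}\le n/\log n$. Suppose that each environment and the observational sample have at least $c\,n/\log n$ units. Compute $\hat\theta_S$ with $\hat\tau_e$ in place of $\tau_e$, truncate it to $[-\|w\|_1,\|w\|_1]$, and set it to zero if it is undefined. Its mean squared error is at most $C(\log n)^{12}e^{-2\ell\omega(r,k)}$.*

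Estimating the levels thus leaves the exponents in Theorems 2 and 3 unchanged. The choice of $a$ requires an upper bound on $v$. A conservative bound remains valid and replaces $\rho$ by the smaller value $r$.

## 6 Discussion

Without linearity, the Gram shift of the causal Dantzig controls the exponent of the minimax rate. Polynomial rates require a number of environments of order at least $\log n$, and Theorem 2 gives the exact return on increasing that number. Among the interventions (5), varying one scalar noise level already gives the best exponent.

Apart from the first case of Theorem 4, we have not determined the factors $n^{o(1)}$. Our constants can grow quickly with $p$, so the results concern fixed dimension. The model also excludes feedback from the response to the exposures, which the linear causal Dantzig permits. The best exponent for non-Gaussian interventions remains open.

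## 7 Appendix

We write $t_e=1/\tau_e$ and let $\varphi_s$ be the density of $\mathcal N(0,s)$ on $\mathbb R$. After a rotation, $\Sigma$ is diagonal with $\Sigma_{11}=v$.

### 7.1 Proof for Section 2

#### 7.1.1 Proof of Proposition 1

Given the unit, $X^e$ has density $x\mapsto(2\pi\tau_e)^{-p/2}e^{-D_x/\tau_e}$. This gives the mean in (1). The variance bound follows because this density is at most $(2\pi\tau_e)^{-p/2}$ and $|Y|\le1$.

For an independent standard Gaussian vector $\zeta$,
$$\mathbb E\,e^{aD_x}=\mathbb E\,e^{\sqrt a\,\zeta^t(U-x)}\le\mathbb E\,e^{av\|\zeta\|_2^2/2-\sqrt a\,\zeta^tx}.$$
The last expression equals the right side of (2). ∎

### 7.2 Proofs for Section 3

#### 7.2.1 Proof of Lemma 1

Define
$$Q_a(t)=\prod_{e\in S}\frac{t_e-t}{t_e+t+2a},\qquad \Phi(t)=\frac{B_S(1)}{Q_a(t)}\,\frac{(2a)^{L+1}}{t(t+2a)^{L+1}}.$$
Since $t_e+a=a/\rho_e$, we have
$$Q_a(0)=\prod_{e\in S}(1+2a\tau_e)^{-1}=B_S(1),\qquad |Q_a(t_f)|=B_S(\rho_f)\quad(f\in\mathcal E).\tag{6}$$
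The poles of $\Phi$ in $\operatorname{Re}t>-a$ are simple and lie at $0$ and at $t_e$, $e\in S$. The same substitution shows that the residues are $1$ and $-c_{e,L}$. Hence $R_L^{(j)}(z)$ is the sum of the residues of $(-t)^je^{-tz}\Phi(t)$ in this half-plane.

For $j\le L$ this function is $O(|t|^{-2})$ there, so the residue theorem applies to the line $t=-a+iy$. On that line, $|Q_a(t)|=1$ and $|t+2a|=|t|\ge a$. Therefore
$$|R_L^{(j)}(z)|\le B_S(1)e^{az}\,\frac{(2a)^{L+1}a^{j-L}}{2\pi}\int\frac{dy}{a^2+y^2}=2^La^jB_S(1)e^{az}.\qquad∎$$

#### 7.2.2 Two tools for lower bounds

For a measurable function $m$ with $|m|\le1$, define $P_m\in\mathcal P$ as follows. Let $U\sim\mathcal N(0,\Sigma)$ and let $\varepsilon$ be independent and uniform on $[-1,1]$. Set $Y(x)=1$ if $\varepsilon\le m(x,U)$, and $Y(x)=-1$ otherwise. Then $\mathbb E[Y(x)\mid U]=m(x,U)$.

For a given intervention, the law of $X$ does not depend on $m$. The Kullback–Leibler divergence of a sign with mean $b$ from a fair sign is at most $b^2$. One unit therefore contributes at most
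$$\mathbb E\big\{\mathbb E[m(X,U)\mid X]^2\big\}\tag{7}$$
to the divergence $\mathrm{KL}$ of the data under $P_m$ from the data under $P_0$. By the chain rule, uniform bounds on these contributions add up, also for adaptive designs. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) gives
$$\inf_{\hat\theta}\max_{P\in\{P_0,P_m\}}\mathbb E(\hat\theta-\theta)^2\ge\tfrac1{16}\,\theta(P_m)^2e^{-\mathrm{KL}}.\tag{8}$$

The second tool turns a bounded analytic function into a confounder.

**Lemma 3.** *Let $\eta,z_0>0$. Let $F$ be analytic on $\operatorname{Re}t>-\eta$, real on the real axis, and bounded by one in modulus. There is an even continuous $g:\mathbb R\to\mathbb R$ with $g(0)=0$, $|g(u)|\le|u|e^{-\eta u^2/2}$ and*
$$\int g(u)e^{-tu^2/2}du=\Psi(t):=\frac{F(t)\,e^{-z_0(t+\eta)}}{(1+t+\eta)^2},\qquad\operatorname{Re}t>-\eta.$$

*Proof.* Put $f(z)=(2\pi i)^{-1}\int_{\operatorname{Re}t=s}\Psi(t)e^{tz}dt$. This function is real and continuous, and by Cauchy's theorem it does not depend on $s>-\eta$. It satisfies $|f(z)|\le e^{sz-z_0(s+\eta)}$. Letting $s\to\infty$ gives $f(z)=0$ for $z<z_0$. Letting $s\downarrow-\eta$ gives $|f(z)|\le e^{-\eta z}$. By Fourier inversion, $\Psi$ is the Laplace transform of $f$. Take $g(u)=|u|f(u^2/2)/2$. ∎

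#### 7.2.3 Proof of Theorem 1

*Upper bound.* By (1), (2) and Lemma 1,
$$|\mathbb E\hat\theta_S-\theta|=\Big|\int w(x)\,\mathbb E[Y(x)R_0(D_x)]\,dx\Big|\le CB_S(1).$$
By (3),
$$|c_{e,L}|\le\frac{4}{1-r^2}\,\frac{B_S(1)}{B_{S\setminus e}(\rho_e)}.\tag{9}$$
For stable $S$ this is at most $CB_S(1)\sqrt{n_e}$. By (1), the variance is at most $C|S|B_S(1)^2$.

*Lower bound.* Let $b=qa>1/v$. Apply Lemma 3 with $F=Q_b$, $\eta=b$ and $z_0=1$, and set
$$m(x,u)=\epsilon\,\operatorname{sign}(w(x))\,\frac{g(u_1-x_1)}{\varphi_v(u_1)},\qquad \epsilon=\epsilon_0|\mathcal E|^{-1/2}.$$
The ratio is bounded for $x$ in the support of $w$, uniformly in $S$, because $b>1/v$. Thus $|m|\le1$ for a small constant $\epsilon_0$. Bernoulli's inequality gives $1+2b\tau_e\le(1+2a\tau_e)^q$. Together with (6), this yields
$$\theta(P_m)=\epsilon\|w\|_1\Psi(0)\ge c\,\epsilon\,B_S(1)^q.$$
The coordinates of $U$ and $\delta^e$ are independent, so Bayes' formula gives
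$$\mathbb E[m(X^e,U)\mid X^e=x]=\epsilon\,\operatorname{sign}(w(x))\,\frac{(t_e/2\pi)^{1/2}\,\Psi(t_e)}{\varphi_{v+\tau_e}(x_1)}.$$
Its modulus is at most $C\epsilon|Q_b(t_e)|\le C\epsilon|Q_a(t_e)|=C\epsilon B_S(\rho_e)$. This vanishes for $e\in S$. For $e\notin S$ it is at most $C\epsilon n_e^{-1/2}$, by saturation. Hence $\mathrm{KL}\le C\epsilon^2|\mathcal E|\le C$. Observational units contribute nothing, because $m(x,x)=0$. Now apply (8). ∎

#### 7.2.4 Proof of Lemma 2

Let $\gamma(x,y)=-\log d(x,y)$. For a measure $\sigma$, write $|\sigma|$ for its mass and $V^\sigma(x)=\int\gamma(x,y)\,\sigma(dy)$ for its potential. Part (a) of the next lemma gives the design. Part (b) will show that no design is better.

**Lemma 4.** *Let $\nu$ be the measure (4).*

*(a) We have $|\nu|=2\kappa(k)$, $V^\nu=1$ on $[kr,r]$, and $V^\nu(1)=\omega(r,k)$.*

*(b) There are $\lambda\ge0$ and a measure $0\le\sigma\le C\nu$ such that*
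$$\gamma(1,x)\le\lambda+V^\sigma(x)\quad(0<x\le r),\qquad 2\kappa(k)\lambda+|\sigma|=\omega(r,k).$$

*Proof.* (a) The substitution $y^2=r^2\{1-(1-k^2)s^2\}$ gives the mass. Put $\underline r=kr$ and $P(x)=(x^2-\underline r^2)(x^2-r^2)$. The potential is continuous and vanishes at $0$ and at $\infty$. Since $\partial_x\gamma(x,y)=2y/(y^2-x^2)$, the substitution $\xi=y^2$ turns its derivative into the Cauchy transform of an arcsine density:
$$(V^\nu)'(x)=\frac{r}{\pi I(1,k)}\ \mathrm{p.v.}\!\int_{\underline r^2}^{r^2}\frac{d\xi}{(\xi-x^2)\sqrt{(\xi-\underline r^2)(r^2-\xi)}}
=\frac{r}{I(1,k)}\begin{cases}P(x)^{-1/2},&0<x<\underline r,\\0,&\underline r<x<r,\\-P(x)^{-1/2},&x>r.\end{cases}$$
The substitutions $x=\underline rs$ and $x=r/s$ give, respectively,
$$\int_0^{\underline r}P^{-1/2}=I(1,k)/r,\qquad\int_1^\infty P^{-1/2}=I(r,k)/r.$$
This proves (a).

(b) Let $\sigma(dy)=A\,(y^2-\underline r^2)(1-y^2)^{-1}\nu(dy)$, where $A>0$ is defined by $-A(1-\underline r^2)(V^\nu)'(1)=2$. The identity
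$$\frac{y^2-\underline r^2}{(1-y^2)(y^2-x^2)}=\frac1{1-x^2}\Big(\frac{1-\underline r^2}{1-y^2}+\frac{x^2-\underline r^2}{y^2-x^2}\Big)$$
yields
$$(V^\sigma)'(x)=\frac{2+A(x^2-\underline r^2)(V^\nu)'(x)}{1-x^2},\qquad x\in(0,r)\setminus\{\underline r\}.$$
Also $\partial_x\gamma(1,x)=2/(1-x^2)$. The continuous function $\gamma(1,\cdot)-V^\sigma$ therefore starts at zero, increases on $(0,\underline r)$, and equals a constant $\lambda\ge0$ on $[\underline r,r]$. This proves the inequality. Integrating the equality on $[\underline r,r]$ against $\nu$ gives
$$\omega(r,k)=\lambda|\nu|+\int V^\nu d\sigma=2\kappa(k)\lambda+|\sigma|.\qquad∎$$

To prove Lemma 2, put $\rho_{N+1}=kr$ and $J_i=[\rho_{i+1},\rho_i]$. The $\ell\nu$-mass of $J_i$ is one for $i<N$ and at most one for $i=N$. As $\gamma(1,\cdot)$ is increasing on $(0,1)$,
$$-\log B_S(1)=\sum_i\gamma(1,\rho_i)\ge\ell V^\nu(1)=\ell\omega(r,k).$$
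Now fix $j$. Assign the interval $J_i$ to each $i<j$, and $J_{i-1}$ to each $i>j$. These intervals are distinct and have mass one, and the one assigned to $i$ lies between $\rho_j$ and $\rho_i$. Since $\gamma(\rho_j,y)$ decreases as $y$ moves away from $\rho_j$,
$$-\log B_{S\setminus j}(\rho_j)=\sum_{i\ne j}\gamma(\rho_j,\rho_i)\le\ell V^\nu(\rho_j)=\ell.\qquad∎$$

#### 7.2.5 Proof of Theorem 2

*Upper bound.* Fix $\epsilon\in(0,1)$. Use Lemma 2 with $\ell=\frac12(1-\epsilon)\log n$ and $n_j=\lfloor n/N\rfloor$. For large $n$ we have $N\le K_n$ and $n_j\ge e^{2\ell}$, so $S$ is stable. Theorem 1 bounds the risk by $C(\log n)\,n^{-(1-\epsilon)\omega(r,k)}$. Let $\epsilon\downarrow0$ and $a\uparrow1/v$.

*Lower bound.* Take any admissible design and a saturated set $S$. Put $\ell=\frac12\log n$. Stability gives
$$\sum_{f\in S\setminus e}\gamma(\rho_e,\rho_f)\le\ell\qquad(e\in S).\tag{10}$$
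We first extend this bound from the nodes to all points. Write $\gamma(x,y)=\chi(|\log x-\log y|)$, where $\chi(s)=\log\coth(s/2)$ is positive, decreasing and convex. For $\eta>0$, let $\gamma_\eta(x,y)=\chi(|\log x-\log y|+\eta)$.

As a function of $\log y$, the sum $\sum_{f\in S}\gamma_\eta(y,\rho_f)$ is convex between consecutive nodes and decreases away from the extreme nodes. Its maximum is therefore attained at a node. By (10),
$$\sum_{f\in S}\gamma_\eta(y,\rho_f)\le\ell+\chi(\eta)\qquad(y>0).$$

Let $\lambda,\sigma$ be as in Lemma 4(b). On the logarithmic scale, $\sigma$ has a density in $L^{3/2}$. Moreover, $\chi(|\cdot|+\eta)\to\chi(|\cdot|)$ in $L^3(\mathbb R)$. Hölder's inequality gives
$$\epsilon_\eta:=\sup_x\int(\gamma-\gamma_\eta)(x,y)\,\sigma(dy)\to0\qquad(\eta\downarrow0).$$
Sum the inequality of Lemma 4(b) over the nodes and use $K_n/\ell\to2\kappa(k)$. Uniformly over designs,
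$$-\log B_S(1)\le(\lambda+\epsilon_\eta)K_n+|\sigma|\{\ell+\chi(\eta)\}=\ell\{\omega(r,k)+2\kappa(k)\epsilon_\eta+o(1)\}.$$
Theorem 1 now yields
$$\limsup_{n\to\infty}\frac{-\log\mathcal R(n,K_n)}{\log n}\le q\{\omega(r,k)+2\kappa(k)\epsilon_\eta\}.$$
Let $\eta\downarrow0$, then $q\downarrow1/(av)$, and then $a\uparrow1/v$.

Finally, $B_S(1)\ge\{(1-\rho)/(1+\rho)\}^{K_n}$ for every design, and the risk is at most $\|w\|_1^2$. Together with Theorem 1, this settles the case $K_n=o(\log n)$. ∎

#### 7.2.6 Proof of Theorem 3

Put $\omega_0=(2/\pi)\arcsin\rho$. The upper bounds follow from Theorem 2, since $\omega(\rho,k)\to\omega_0$ as $k\downarrow0$. For the lower bound we need one confounder that is nearly invisible in all environments (5) at once.

**Lemma 5.** *Fix $M_1>0$ and $\omega'>\omega_0$. For every $n\ge2$ there is a continuous $g$ with $|g|\le C$ such that $H(s,y)=(g*\varphi_s)(y)$, with $H(0,y)=g(y)$, satisfies*
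$$H(v,0)\ge c\,n^{-\omega'/2},\qquad |H(s,y)|\le n^{-1/2}\quad\text{for }0\le s\le\rho v,\ |y|\le M_1.$$

*Proof.* Take small $\eta,\epsilon>0$. Put $t_0=\eta+1/(\rho v)$, $\Lambda=(\log n)/(\pi-2\epsilon)$ and
$$F(t)=e^{-\Lambda\pi/2}\cosh\Big(\Lambda\arccos\frac{t+\eta}{t_0}\Big).$$
The cosine maps the strip $|\operatorname{Re}\vartheta|<\pi/2$ onto the right half-plane and identifies only $\vartheta$ with $-\vartheta$. Since $\cosh$ is even, $F$ is analytic on $\operatorname{Re}t>-\eta$. It is real on the real axis and bounded by one. Also,
$$F(1/v)\ge\tfrac12e^{-\Lambda\arcsin\rho_\eta},\qquad\rho_\eta=(\eta+1/v)/t_0.\tag{11}$$

The image of the strip $|\operatorname{Re}\vartheta|<\epsilon$ under the cosine is
$$\{x+iy:\ x>0,\ x^2/\cos^2\epsilon-y^2/\sin^2\epsilon>1\}.$$
This set is closed under multiplication by real numbers at least one. It contains the closed disc of radius $2h$ around $1$ for some $h\in(0,1/4]$.

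Let $0<s\le\rho v$, and let $\zeta\in\mathbb C$ satisfy $|\zeta-s|\le hs$. Then $|1/\zeta-1/s|\le2h/s$ and $(1/s+\eta)/t_0\ge1$. Hence $(1/\zeta+\eta)/t_0$ lies in the set above, and
$$|F(1/\zeta)|\le e^{-\Lambda(\pi/2-\epsilon)}=n^{-1/2},\qquad\operatorname{Re}(1/\zeta)\ge\frac1{2s}.$$
Take $g$ from Lemma 3 with $z_0=2M_1^2/h+2$, so that $|g|\le\eta^{-1/2}$. The analytic function $H(\zeta,0)=(2\pi\zeta)^{-1/2}\Psi(1/\zeta)$ is bounded on $|\zeta-s|\le hs$ by $(ns)^{-1/2}e^{-z_0/(2s)}$.

The function $H(s,\cdot)$ is even and entire, and $\partial_y^2H=2\partial_sH$. Thus
$$H(s,y)=\sum_{j\ge0}\frac{2^jy^{2j}}{(2j)!}\,\partial_s^jH(s,0).$$
Cauchy's estimate and the inequality $2^jj!/(2j)!\le1/j!$ give, for $|y|\le M_1$,
$$|H(s,y)|\le(ns)^{-1/2}\exp\Big(\frac{M_1^2}{hs}-\frac{z_0}{2s}\Big)=(ns)^{-1/2}e^{-1/s}\le n^{-1/2}.$$
The case $s=0$ follows by continuity. By (11), $H(v,0)\ge c\,n^{-\arcsin(\rho_\eta)/(\pi-2\epsilon)}$. Since $\rho_\eta\to\rho$ as $\eta\downarrow0$, this proves the claim for small $\eta$ and $\epsilon$. ∎

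Choose a smooth, compactly supported $\psi$ with $|\psi|\le1$ and $\int w\psi\ne0$. For $U\sim\mathcal N(0,\Sigma)$ and an intervention (5), the law of $U$ given $X=x$ is Gaussian with mean and covariance
$$\Sigma(\Sigma+\mathbf G)^{-1}(x-\xi)\qquad\text{and}\qquad\Sigma-\Sigma(\Sigma+\mathbf G)^{-1}\Sigma.$$
On the support of $\psi$, the mean is bounded by a constant $M_1$, uniformly in $(\xi,\mathbf G)$. Since $\mathbf G\preceq T\,\mathrm{Id}$, the conditional variance of $U_1$ is at most $v-v^2/(v+T)=\rho v$.

Take $g$ from Lemma 5, and for a small constant $\epsilon_0$ let
$$m(x,u)=\epsilon_0\psi(x)g(u_1).\tag{12}$$
For every permitted intervention, (7) is at most $1/n$. Hence $\mathrm{KL}\le1$ for every adaptive design. Since $|\theta(P_m)|=\epsilon_0|\int w\psi|\,H(v,0)$, inequality (8) gives $\mathcal R^*(n)\ge c\,n^{-\omega'}$ for each $\omega'>\omega_0$. Finally, $\mathcal R(n,K_n)\ge\mathcal R^*(n)$. ∎

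#### 7.2.7 Proof of Proposition 2

Use one environment with level $T$. Let $a<1/v$ with $aT\le1$, and average
$$(2\pi T)^{p/2}\,w(X)\,Y\min\{e^{\|\delta\|_2^2/(2T)},A\}$$
over the sample. By (2) and Markov's inequality, the bias is at most $CA^{-aT}$. We have $z^{-1}\min(z,A)^2\le z^{aT}A^{1-aT}$ for $z>0$, so (2) bounds the variance by $CA^{1-aT}/n$. The choice $A=n^{1/(1+aT)}$ gives risk at most $Cn^{-2aT/(1+aT)}$. The supremum of these exponents over $a$ is $\min(1,2\rho)$.

With $\delta$ observed, the bound (7) is replaced by $\mathbb E\,m(X,U)^2$. Let $\psi$ and $M_1$ be as in the preceding proof. Take $m=\psi(x)\mathbf 1\{u_1>M_1+\sqrt{2\rho v\log n}\}$. The conditional Gaussian tail bound gives $\mathrm{KL}\le1$, while $|\theta(P_m)|=n^{-\rho+o(1)}$. By (8), the risk is at least $n^{-2\rho+o(1)}$. The choice $m=\psi(x)/\sqrt n$ gives the lower bound $c/n$. ∎

### 7.3 Proof for Section 4

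#### 7.3.1 Proof of Theorem 4

The condition $\rho>\sin\{\pi\alpha/(2\alpha+p)\}$ is equivalent to $\omega_0>2\alpha/(2\alpha+p)$.

*Lower bounds.* Choose $\psi$ in (12) with $\psi(x_0)=1$. For small $\epsilon_0$ we have $P_m\in\mathcal P_\alpha$, and the proof of Theorem 3 gives $\mathcal R_\alpha^*(n)\ge c\,n^{-\omega'}$ for every $\omega'>\omega_0$.

Next take $m(x,u)=\epsilon_0h^\alpha\psi(x_0+(x-x_0)/h)$ with $h=n^{-1/(2\alpha+p)}$. Again $P_m\in\mathcal P_\alpha$. The density of $X$ is bounded uniformly over (5), so $\mathrm{KL}\le Cnh^{2\alpha+p}=C$. Thus $\mathcal R_\alpha^*(n)\ge c\,n^{-2\alpha/(2\alpha+p)}$.

*Upper bound.* Let $L=\lceil\alpha\rceil$. Take a bounded kernel $W$ on the unit ball with integral one and vanishing moments of orders $1,\dots,L$. Put
$$W_j(x)=2^{jp}W(2^j(x-x_0)),\qquad w_0=W_0,\qquad w_j=W_j-W_{j-1}.$$
Then $\|w_j\|_2^2\le C2^{jp}$. Let $J=\lfloor(\log_2n)/(2\alpha+p)\rfloor$. Taylor's theorem gives
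$$\Big|\int w_j\phi\Big|\le C2^{-j\alpha}\|\phi\|_\alpha,\qquad\Big|\mu(x_0)-\sum_{j=0}^J\int w_j\mu\Big|\le C2^{-J\alpha}.\tag{13}$$

Fix $a$ and $k$, and write $\omega=\omega(r,k)$. For each $j\le J$ let $i=J-j+1$. Use a separate sample with the design of Lemma 2 for $\ell=i(\alpha+p/2)\log2$. This design has at most $Ci$ environments, and we give each $\lfloor c_0n/i^3\rfloor$ units. For small $c_0$, the total over all $j$ is at most $n$. Estimate $\int w_j\mu$ by $\sum_ec_{e,L}\hat Z^e$, computed with $w_j$.

By (1), the bias is $-\mathbb E\int w_j(x)m(x,U)R_L(D_x)\,dx$. Lemma 1 and the chain rule give
$$\|x\mapsto m(x,U)R_L(D_x)\|_\alpha\le Ce^{-\ell\omega}(1+\|U\|_2)^L\,e^{a(\|U-x_0\|_2+1)^2/2}.$$
The expectation of the right side is at most $Ce^{-\ell\omega}$, by (2) with a slightly larger $a$. By (13), the bias is at most $C2^{-j\alpha}e^{-\ell\omega}$ in modulus.

By (9) and Lemma 2, $|c_{e,L}|\le Ce^{\ell(1-\omega)}$. Since $e^{2\ell}\le Cn2^{-j(2\alpha+p)}$, the variance is, for large $n$, at most
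$$Ci^4e^{2\ell(1-\omega)}2^{jp}/n\le Ci^42^{-2j\alpha}e^{-2\ell\omega}.$$
The sum of the $J+1$ estimators therefore has root mean squared error at most
$$C2^{-J\alpha}\Big(1+\sum_{i=1}^{J+1}i^2\,2^{i\{\alpha-\omega(\alpha+p/2)\}}\Big).$$
If $\omega_0>2\alpha/(2\alpha+p)$, choose $a$ and $k$ so that $\omega$ also exceeds this value. The sum is then bounded, which gives the first rate. Otherwise $\omega\le\omega_0\le2\alpha/(2\alpha+p)$, and the display is at most $CJ^3n^{-\omega/2}$. Here $\omega$ can be taken arbitrarily close to $\omega_0$. ∎

### 7.4 Proof for Section 5

#### 7.4.1 Proof of Proposition 3

By invariance we may take $\Gamma=\mathrm{Id}$. Write $\omega=\omega(r,k)$. With known levels, the bias bound in Section 7.2.3, together with (1), (9) and Lemma 2, bounds the risk by $C\ell e^{-2\ell\omega}$.

The $O(\ell)$ levels lie in a fixed compact subset of $(0,\infty)$. They are separated by at least $c/\ell^2$, because an interval of length $h$ has $\nu$-mass at most $C\sqrt h$. Let $\Delta=\max_e|\hat\tau_e-\tau_e|$. The map $\mathbf G\mapsto|\det\mathbf G|^{1/p}$ is Lipschitz near $\tau_e\mathrm{Id}$, and the fourth moments of $X^e$ are uniformly bounded. Hence
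$$\mathbb E\min(\Delta,1)^2\le C\sum_e\mathbb E\|\hat{\mathbf G}^e-\tau_e\mathrm{Id}\|_F^2\le C\ell^2/n.$$

The estimator combines averages bounded by $\|w\|_\infty$, with coefficients $b_e(\tau)=(2\pi\tau_e)^{p/2}c_{e,0}$. Suppose $\Delta\le\ell^{-5}$. For large $n$, the separation of the levels persists on the segment from $\tau$ to $\hat\tau$. By (3), each partial derivative of $\log|b_e|$ is $O(\ell^3)$ there. It follows that $|b_e(\hat\tau)/b_e(\tau)-1|\le C\ell^4\Delta$.

On this event the estimator changes by at most $C\ell^5\Delta e^{\ell(1-\omega)}$, which contributes at most $C\ell^{12}e^{-2\ell\omega}$ to the risk. The complement has probability at most $C\ell^{12}/n\le C\ell^{12}e^{-2\ell\omega}$, and there the truncated estimator has bounded error. ∎
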